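# PROPAGATION IN NETWORKS WITH CYCLES: WHEN THE DISTRIBUTED SCHEME IS EXACT

Claude

*Autonomous unpublished manuscript*

## I. Abstract and Introduction

This paper asks whether the propagation scheme of Shenoy, Shafer and Mellouli [1,2] needs a tree. Their machine has one processor for each of several partitions of a frame, and they prove that it gives the right answers when the partitions form a qualitative Markov tree. The same processors can be wired along any network. On which networks are they still right? We give two answers.

When evidence may be entered at every node, there is nothing beyond the known case. Unless the network, with its idle edges removed, is a qualitative Markov forest, every equilibrium of the machine has a wrong output for almost all Bayesian evidence (Theorem 3.1). This holds for arbitrary partitions.

When some nodes hold fixed evidence, cycles can be made to cancel one another's double counting exactly. Every family of partitions can be placed in a network that is right at those partitions for all positive Bayesian evidence entered there. Each added partition either copies a given one or has at most six blocks, and the propagation rule is unchanged (Theorem 4.1). For some families this network has linear size, while every tree needs a partition with exponentially many blocks (Theorem 4.2).

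With Bayesian evidence the machine runs Pearl's scheme [3], whose behavior on cycles has been much studied. Weiss [4] expressed the error on a single cycle through the eigenvalues of a matrix. Yedidia, Freeman and Weiss [5] identified the equilibria with stationary points of the Bethe free energy. The work closest to our first theorem is that of Pakzad and Anantharam [6], who showed that the Kikuchi approximation is generically exact only when its minimal graph has no cycles. Their regions communicate through shared variables. Two neighboring partitions may instead be linked by any relation, and the evidence cannot perturb that relation.

The known remedies for cycles enlarge the regions [5], change the exponents in the rule [7], or add a series of corrections [8]. Exactness in spite of cycles is known in continuous settings, for Gaussian means [9] and for the simulation of backpropagation [10]. We know of no earlier construction that makes the unaltered rule exact, on state spaces of bounded size, for an arbitrary frame. Ours starts from the circuits used in knowledge compilation [11], and its firing schedule is a double loop in the spirit of Yuille [12].

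Section II sets up the machine on a general network. Section III proves the first answer, and Section IV the second.

## II. The Machine on an Arbitrary Network

Let $(J,E)$ be a finite simple graph in which node $i$ has neighbors $V_i$ and degree $d_i$. Each node has a partition $\wp_i$ of a finite frame $\Theta$ and a belief function $Bel_i$ carried by $\wp_i$. The partitions need not be distinct, and we call their elements *blocks*. To *fire* the edge from $j$ to $i$ is to set

$$Bel_{j\to i}=\Big(Bel_j\oplus\bigoplus_{k\in V_j-\{i\}}Bel_{k\to j}\Big)_{\wp_i}.\tag{2.1}$$

The *output* at $i$ is $Bel_i\oplus\bigoplus_{k\in V_i}Bel_{k\to i}$. It is *right* if it equals the coarsening of $\bigoplus_j Bel_j$ to $\wp_i$. An *equilibrium* is a choice of messages for which all these sums exist and (2.1) holds in both directions on every edge.

Let $R_{ij}$ be the set of pairs of intersecting blocks of $\wp_i$ and $\wp_j$. The edge $ij$ is *idle* if $R_{ij}$ contains all pairs, that is, if the two partitions are qualitatively independent. An idle edge carries only vacuous messages.

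The evidence is *Bayesian* if the focal elements of each $Bel_i$ are blocks. Let their masses be proportional to $\lambda_i(x)$, and let $m_{j\to i}(x)$ be the plausibility that $Bel_{j\to i}$ gives to the block $x$. Only these plausibilities matter, and the messages and outputs become

$$u_{ji}=\lambda_j\prod_{k\in V_j-\{i\}}m_{k\to j},\qquad m_{j\to i}(x)\propto\sum_{y:(x,y)\in R_{ij}}u_{ji}(y),\qquad b_i\propto\lambda_i\prod_{k\in V_i}m_{k\to i}.\tag{2.2}$$

Conversely, a solution of (2.2) gives an equilibrium when each $u_{ji}$ is normalized and projected to $\wp_i$. We call the equilibrium *positive* if every $m_{j\to i}(x)$ is positive.

We identify $\Theta$ with the set of tuples of blocks that have nonempty intersection. For Bayesian evidence, the right outputs are then the margins of the distribution $p(\theta)\propto\prod_i\lambda_i(\theta_i)$ on $\Theta$.

We need some standard facts about finite exponential families [13]. Let $X$ be a finite set of tuples, and let $\operatorname{conv}X$ be the polytope formed by the lists of one-coordinate margins of distributions on $X$. Each $\mu\in\operatorname{conv}X$ has a unique distribution of maximum entropy, which depends continuously on $\mu$. On the relative boundary this distribution has a zero. On the relative interior it is analytic in $\mu$, and it is the unique distribution with margins $\mu$ that is a product of positive functions of single coordinates. The map from these positive functions to $\mu$ is an open map onto the relative interior.

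## III. Evidence at Every Node

We use the definition of a qualitative Markov network given in [1], allowing the separating set to be empty.

**Theorem 3.1.** Let $E^*$ be the set of edges that are not idle. The following are equivalent.

(a) $(J,E^*)$ has no cycles and is a qualitative Markov network for $\{\wp_i\}$.

(b) Whenever the $Bel_i$ can be combined, the machine has an equilibrium in which every output is right.

(c) Such an equilibrium exists for a set of Bayesian evidence of positive Lebesgue measure.

The proof turns (c) into a property inherited by the faces of a polytope, and then counts poles near a facet.

A *system* consists of a graph, a finite set of *states* at each node, and a relation $R_e$ between the states at the ends of each edge $e$. States related by $R_e$ are *partners*, and $e$ is idle if all pairs are partners. Let $\Sigma$ be the set of *solutions*, the tuples that satisfy every $R_e$.

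A *local distribution* consists of a distribution $\mu_i$ at each node and, for each edge $ij$, a table on $R_{ij}$ with margins $\mu_i$ and $\mu_j$. Let $Q$ be the polytope of the lists $\mu=(\mu_i)$ that occur. For $\mu\in Q$, let $b^\mu_{ij}$ be the table of maximum entropy. We call the system *exact* if it has three properties.

(E1) Some local distribution is positive on every state and on every pair of every $R_e$.

(E2) $Q=\operatorname{conv}\Sigma$.

(E3) Let $p^\mu$ be the distribution of maximum entropy on $\Sigma$ with margins $\mu$. For $\mu\in Q$ and $\sigma\in\Sigma$ with all $\mu_i(\sigma_i)>0$,

$$p^\mu(\sigma)=\prod_i\mu_i(\sigma_i)\prod_{ij\in E}\rho_{ij},\qquad \rho_{ij}=\frac{b^\mu_{ij}(\sigma_i,\sigma_j)}{\mu_i(\sigma_i)\mu_j(\sigma_j)}.\tag{3.1}$$

The right side of (3.1) is the reparameterization of Wainwright, Jaakkola and Willsky [14]. Under (E1), every point in the relative interior of $Q$ comes from a positive local distribution. The tables $b^\mu_{ij}$ therefore have product form there, and the right side of (3.1) is positive and analytic.

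**Lemma 3.2.** Under (c), the system of blocks and relations $R_{ij}$ is exact, and $\Sigma=\Theta$.

**Proof:** The uniform distribution on $\Theta$ gives (E1). Put $P=\operatorname{conv}\Theta\subseteq Q$.

The set in (c) is semialgebraic, so it contains an open set of positive $\lambda$. Take such a $\lambda$, with right outputs $\mu$. These outputs are positive, so the equilibrium is positive. By (2.2), the normalized table $u_{ij}(x)u_{ji}(y)$ on $R_{ij}$ has margins $\mu_i$ and $\mu_j$. It is therefore $b^\mu_{ij}$. Also,

$$\prod_{j\in V_i}u_{ij}\propto\lambda_i\,\mu_i^{\,d_i-1}.\tag{3.2}$$

We first show that $P$ and $Q$ have the same affine hull. Suppose $\sum_i a_i(\theta_i)$ is constant on $\Theta$. For small $\delta>0$, the evidence $\lambda e^{\delta a}$ lies in our open set and has the same $\mu$, hence the same tables. Let $u'$ be its equilibrium, and put $f_{ij}=\log(u'_{ij}/u_{ij})$. Then $f_{ij}(x)+f_{ji}(y)$ is constant on $R_{ij}$. By (3.2), $\delta a_i-\sum_jf_{ij}$ is constant as well. Hence $\sum_i\sum_x a_i(x)\nu_i(x)$ is constant for $\nu\in Q$, as required.

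Let $\Psi_\theta(\mu)$ be the right side of (3.1) at $\theta$. By (3.2), the distribution $p$ satisfies $p(\theta)=c(\mu)\Psi_\theta(\mu)$ for all $\theta\in\Theta$ and all $\mu$ in an open subset of $P$. Differentiate the logarithm of this identity and average under $p$. The terms in $p$ and in the $\mu_i$ average to zero. So do the terms $d\log b^\mu_{ij}$: each has the form $f(x)+g(y)$, so it may be averaged under $b^\mu_{ij}$ instead. Thus $c$ is locally constant. By analyticity, the identity holds with one constant throughout the relative interior of $P$. Letting $\mu$ tend to the vertex $\theta$ gives $c=1$.

If $P\ne Q$, some point of the relative boundary of $P$ lies in the relative interior of $Q$. As $\mu$ approaches that point, some $p(\theta)$ tends to zero while $\Psi_\theta$ does not. Hence $P=Q$. Each solution is a list of point masses in $P$, and so belongs to $\Theta$. Finally, (E3) extends to the boundary by continuity. Q.E.D.

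**Lemma 3.3.** In an exact system, the edges that are not idle contain no cycle.

**Proof:** We use induction on $\dim Q$. Deleting an idle edge preserves exactness, since its factor $\rho$ is 1. Passing to a connected component does too, as we see by putting point masses on the other components. So assume that the graph is connected and has at least one edge, and that no edge is idle. Then every node has at least two states, and $\dim Q\ge1$. We must show that $|E|\le|J|-1$.

*Step 1: a facet.* Choose a facet $F$ of $Q$. Call a state or a pair *old* if it has positive probability in some local distribution with $\mu\in F$. By averaging, there is one such local distribution, with margins $\mu^\circ$, that is positive on everything old.

The old states and pairs form a system whose polytope contains $F$. If $\mu$ is in that polytope, then $\mu^\circ-\delta(\mu-\mu^\circ)\in Q$ for small $\delta>0$, and so $\mu\in F$. The old system thus has polytope $F$ and inherits (E2) and (E3). By induction, its non-idle edges form a forest $E'$.

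If $E'=E$, we are done. Otherwise some state is not old. For each such state $x$, the coordinate $\mu_i(x)$ vanishes on $F$ but not on $Q$. These coordinates are therefore proportional on $Q$, and since they take the values 0 and 1 on $\Sigma$, they are equal. In particular, a node has at most one state that is not old. We call it the node's *star*, written $*$.

Let $U$ be the set of nodes that have a star, and let $\ell(\mu)$ be the common probability of the stars. Then $F=\{\mu\in Q:\ell=0\}$, and every solution uses all the stars or none. Fix a solution $\sigma$ that uses them. Call an edge *tight* if both its ends are in $U$ and $(*,*)$ is its only pair containing a star.

*Step 2: the pairs that are not old.* We claim:

(i) Every pair of old states in $R_e$ is old.

(ii) If $e$ is not tight, each star at an end of $e$ has an old partner. All old partners of these stars lie in one connected component of the bipartite graph of old pairs of $e$.

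Both claims come from the following construction. Let $t\in\{0,1\}$. On each edge, give the pairs that are not old nonnegative weights $\gamma_e$, with total $t$ at each star. We show that, for small $\delta>0$, some local distribution equals $\delta\gamma_e$ on these pairs.

It suffices to extend the $\gamma_e$ to signed tables of total zero with matching margins, for we can then add $\delta$ times these tables to the local distribution of $\mu^\circ$. Root each tree of $(J,E')$. At each root choose a signed margin of total zero, with value $t$ at the star if there is one. Moving away from the root, fill in the old pairs of each edge to match the margin at its near end. This is possible because each old state lies in an old pair, and it defines the margin at the far end. On an edge outside $E'$, all pairs of old states are old, so both margins can be matched.

For (i), take $t=0$ and put weight on an offending pair. The resulting $\mu$ lies in $F$, so the pair was old after all.

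For (ii), let $e=ij$. If only one end is in $U$, all partners of its star are old, and there is at least one by (E1). Suppose both ends are in $U$. The two stars have equal probability, so (E1) shows that one has an old partner if and only if the other does. Since $e$ is not tight, both do.

Now let $C$ be a component of the old pairs of $e$. The function $\mu_i(C)-\mu_j(C)$ vanishes on $F$, so it equals $\kappa\ell$ on $Q$ for a constant $\kappa$. Take $t=1$, and on every other edge that meets $U$ put unit weight on the pair used by $\sigma$.

- If $i\in U$ and $j\notin U$, unit weight on $(*,y)$ gives $\kappa=-1_C(y)$ for every partner $y$ of the star.
- If both ends are in $U$, unit weight on $(*,*)$ gives $\kappa=0$. Unit weights on $(*,y)$ and $(x,*)$, with $x$ and $y$ old, then give $1_C(x)=1_C(y)$.

This proves (ii).

*Step 3: a limit.* Give the old states positive weights $\lambda_i(x)$, and give each star the weight $\varepsilon$. Let $\mu$ be the margins of the resulting distribution on $\Sigma$, and let $\mu^0\in F$ be their limit as $\varepsilon\to0$.

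For each tree $T$ of $(J,E')$, single nodes included, let $Z_T$ be the sum of $\prod_{i\in T}\lambda_i(\tau_i)$ over the old solutions $\tau$ on $T$. This polynomial is irreducible. Indeed, it is linear in the variables of each node, so a factorization would divide the nodes of $T$ into two sets and make the old solutions a Cartesian product. An edge of $T$ between the two sets would then be idle in the old system. It follows that $Z_T$ divides no proper nonempty partial sum of its own terms.

For an edge $e=ij$ and an old state $y$ of $j$, let $w_{ji}(y)$ be the corresponding sum for the component of $j$ in $(J,E'-\{e\})$, restricted to $\tau_j=y$. On the old pairs, the limiting table is $w_{ij}(x)w_{ji}(y)/W_e$. Here $W_e=Z_T$ if $e$ is an edge of $T$. If $e\notin E'$, then $W_e=Z_{T(i)}Z_{T(j)}$, where $T(i)$ and $T(j)$ are the trees, possibly equal, that contain $i$ and $j$.

Let $N_{ji}$ be the sum of $w_{ji}(y)$ over the old partners $y$ of $\sigma_i$. If $e$ is not tight, then

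$$\rho_e\longrightarrow \frac{W_e}{N_{ij}N_{ji}}.\tag{3.3}$$

To see this, write $b^\mu_e(x,y)=u(x)v(y)$. Then $1/\rho_e$ is the sum of $v$ over the partners of $\sigma_i$, times the sum of $u$ over the partners of $\sigma_j$. By (i) and (ii), all the old states in these sums lie in one component $C$. The table has a positive limit on the connected graph $C$, so we can scale $u$ and $v$ to converge there to $w_{ij}$ and $w_{ji}/W_e$. The factor of a star then tends to zero, because the star has a partner in $C$ and its probability tends to zero. This gives (3.3).

If $e$ is tight, then $\rho_e=1/\ell$. Also $p^\mu(\sigma)=\ell\,\lambda^\sigma/Z_1$, where $\lambda^\sigma=\prod_{i\notin U}\lambda_i(\sigma_i)$ and $Z_1$ is the sum of these monomials over all solutions that use the stars. Comparing powers of $\ell$ in (3.1) shows that there are exactly $|U|-1$ tight edges. Dividing by $\ell$ and passing to the limit gives an identity of rational functions:

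$$\frac{\lambda^\sigma}{Z_1}=\prod_{i\notin U}\mu^0_i(\sigma_i)\prod_{e=ij\text{ not tight}}\frac{W_e}{N_{ij}N_{ji}}.\tag{3.4}$$

*Step 4: a count.* Define the *order* of a rational function as the sum, over all trees $T$, of the exponent of $Z_T$ in its factorization.

The left side of (3.4) has order at most 0. For $Z_T$ is a monomial only if $T$ is a single node with one old state, and such a node lies in $U$. On the right side:

- For $i\notin U$, the factor $\mu^0_i(\sigma_i)$ is a proper partial sum of $Z_{T(i)}$ divided by $Z_{T(i)}$. It has order $-1$.
- For a non-tight edge of a tree $T$, we have $W_e=Z_T$, while $N_{ij}$ and $N_{ji}$ each involve only some of the nodes of $T$. The factor has order 1.
- For a non-tight edge outside $E'$, $W_e$ has order 2, and $N_{ij}$ and $N_{ji}$ are partial sums of $Z_{T(i)}$ and $Z_{T(j)}$. The relation $R_e$ contains all pairs of old states, and it contains $(*,*)$ if both ends have stars. Since $e$ is not idle, some star is not a partner of some old state. One of the two partial sums is therefore proper, and the factor has order at least 1.

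Hence at most $|J|-|U|$ edges are not tight, and $|E|\le|J|-1$. Q.E.D.

**Proof of Theorem 3.1:** Under (a), join the components of $(J,E^*)$ into a tree. The new edges are idle, and the tree is a qualitative Markov tree. Theorem 4.1 of [1] says that (2.1) yields the right outputs on such a tree. Idle edges have no effect, so (b) holds. Clearly (b) implies (c).

Under (c), the two lemmas show that $(J,E^*)$ is a forest and that $\Theta$ consists of all tuples satisfying its edge relations. Suppose $J_3$ separates $J_1$ from $J_2$, and take two elements of $\Theta$ that agree on $J_3$. Follow the first on the components of $J-J_3$ that meet $J_1$, and the second elsewhere. The result satisfies every edge relation and so lies in $\Theta$. This is the required conditional independence. Q.E.D.

## IV. Cycles That Cancel

Now suppose that evidence arrives only at given partitions $\wp_1,\dots,\wp_n$, the *terminals*. We may add other nodes, whose evidence is fixed in advance. As before, $\Theta$ is a set of $n$-tuples of blocks.

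A *plan* for $\Theta$ is a directed acyclic graph of *gates*, all reachable from one root. Each gate $g$ represents a nonempty set $\Theta_g$ of tuples on some set of coordinates, and the root represents $\Theta$. There are three kinds of gates.

- A *leaf* represents one block of one terminal. There is one leaf for each block.
- A *product* gate has one or two children, on disjoint sets of coordinates, and represents their Cartesian product.
- A *union* gate has two children that represent disjoint sets on the same coordinates, and represents their union.

These are the smooth, deterministic, decomposable circuits of knowledge compilation [11]. Every frame has a plan with $O(n|\Theta|)$ gates, and many have much smaller ones. By inserting one-child products, we may assume at a constant factor in size that each gate has at most two parents.

**Theorem 4.1.** Suppose $\Theta$ has a plan with $N$ gates. Then there is a network of $O(N)$ partitions of a refinement of $\Theta$ that includes the terminals. Each of its other nodes holds fixed Bayesian evidence, and either copies a terminal or has at most six blocks. For all positive Bayesian evidence at the terminals:

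(a) The fixed evidence does not change the right outputs at the terminals.

(b) The machine has a positive equilibrium, and in every positive equilibrium the outputs at the terminals are right.

(c) There is a firing schedule, independent of the evidence, with three repetition counts $q,s,t$. Starting from vacuous messages, the outputs at the terminals tend to the right ones in the iterated limit $\lim_{q\to\infty}\lim_{s\to\infty}\lim_{t\to\infty}$.

**Proof:** *The network.* Each $\theta\in\Theta$ has a derivation. It starts at the root and passes to all children of a product gate, and to that child of a union gate which contains the restriction of $\theta$. Different branches have disjoint coordinates, so no gate is entered twice.

The *main nodes* are the terminals and one node for each gate. Each main node $v$ has a partition $\wp_v$ and a coarsening $\bar\wp_v$. For a terminal, $\bar\wp_v=\wp_v$. For a gate $g$, the partition $\wp_g$ records whether the derivation visits $g$, from which parent, and, at a union gate, to which child it passes. It has at most five blocks. The coarsening $\bar\wp_g$ omits the child.

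Each main node $v$ is given an *echo*. This consists of two new nodes, both with partition $\bar\wp_v$, which form a triangle with $v$.

Main nodes are linked by *wires*. Each arc of the plan gives a wire between its two gates, with the event that the derivation uses the arc. Each leaf gives a wire to its terminal, with the leaf's block as its event. The indicator $z_e$ of the event of a wire $e$ is determined by the partition at either end. We discard the wires on which $z_e$ is constant.

Each wire is realized by a *coupler*. Put

$$A_0=\begin{pmatrix}1&2\\0&1\end{pmatrix},\qquad A_1=\begin{pmatrix}1&0\\2&1\end{pmatrix}.$$

Refine the frame by adding two bits $\xi,\xi'$ for each wire, subject only to $A_z(\xi,\xi')>0$. The coupler is a cycle of four nodes, whose partitions record in turn

$$(\xi,z,\xi'),\qquad \xi',\qquad(\xi,\xi'),\qquad \xi.$$

The first node has six blocks, holds the evidence $A_z(\xi,\xi')$, and is joined to the two main nodes of the wire. The third holds evidence that is uniform on $\xi=\xi'$. All other added nodes hold uniform evidence.

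In the combination of all the evidence, summing over the bits of a coupler gives $\operatorname{tr}A_z=2$ for either value of $z$. This proves (a).

*The effect of a coupler.* Let $x(z)$ and $y(z)$ be the messages that reach the coupler from its main nodes $v$ and $v'$. Put $a_z=\sqrt{x(z)y(z)}$ and

$$M=a_0^2A_0+a_1^2A_1=\begin{pmatrix}a_0^2+a_1^2&2a_0^2\\2a_1^2&a_0^2+a_1^2\end{pmatrix}.$$

Let $\mathbf l(\xi)$ and $\mathbf r(\xi')$ be the messages that reach the first node from within the cycle. A *lap* fires the edges of a cycle in order. By (2.2), a lap from the first node in one direction replaces $\mathbf l$ by $\mathbf lM$, and a lap in the other direction replaces $\mathbf r$ by $M\mathbf r$.

The positive matrix $M$ has Perron root $(a_0+a_1)^2$, with left eigenvector $(a_1,a_0)$ and right eigenvector $(a_0,a_1)$. Up to scale, these are the values of $\mathbf l$ and $\mathbf r$ in a positive equilibrium, and they are the limits under repeated laps. For these values,

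$$\mathbf lA_0\mathbf r=2a_1(a_0+a_1),\qquad \mathbf lA_1\mathbf r=2a_0(a_0+a_1),$$

so that $\mathbf lA_z\mathbf r\propto1/a_z$. The coupler therefore returns the messages

$$m_{e\to v}\propto\sqrt{y/x},\qquad m_{e\to v'}\propto\sqrt{x/y}.\tag{4.1}$$

Condition (4.1) says exactly that the two messages are *reciprocal*, meaning that their product is constant, and that the outputs at $v$ and $v'$ give $z_e$ the same distribution.

*The effect of an echo.* Let $\pi_v$ be the normalized product of the two messages that $v$ receives from its echo. With $\lambda_v=1$ at the gates, the output at $v$ is

$$b_v\propto\lambda_v\,\pi_v\prod_em_{e\to v}.\tag{4.2}$$

Write $\bar b_v$ for its margin on $\bar\wp_v$. By (2.2), a lap from $v$ in either direction multiplies the circulating message by a constant times $\bar b_v/\pi_v$. It thus replaces $\pi_v$ by $\bar b_v$.

*A function maximized by the right outputs.* Call a list $b=(b_v)$ of distributions at the main nodes *consistent* if the two ends of each wire agree about $z_e$. Let $p=(p_v)$ be the right outputs, which are positive and consistent. With $H$ for entropy, define

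$$\Phi(b)=\sum_v\Big(H(b_v)-H(\bar b_v)+\sum_xb_v(x)\log\lambda_v(x)\Big).$$

We claim that $p$ is the unique consistent maximizer of $\Phi$.

Let $Z_g$ be the total weight of $\Theta_g$ under $\lambda$, and let $Z$ be that of $\Theta$. A consistent $b$ assigns probabilities $f_g$ to the gates and $f_{gh}$ to the arcs. We have $f_g=1$ at the root, and elsewhere $f_g$ is the sum over the incoming arcs. Hence

$$\sum_gf_g\log Z_g=\log Z+\sum_{g\to h}f_{gh}\log Z_h.$$

At a product gate, $f_{gh}=f_g$ and $Z_g=\prod_hZ_h$, so its terms cancel. At a union gate, $f_g=\sum_hf_{gh}$. What remains is

$$\sum_{i=1}^n\sum_xb_i(x)\log\lambda_i(x)=\log Z+\sum_{g\text{ union}}\sum_hf_{gh}\log\frac{Z_h}{Z_g}.$$

The entropy terms of $\Phi$ vanish except at union gates, where they give the entropy of the child given the way the gate was entered. So $\log Z-\Phi(b)$ is a weighted sum of Kullback–Leibler divergences. It is zero exactly when every union gate, however it is entered, passes to its child $h$ with probability $Z_h/Z_g$. This condition determines $b$ from the root downward. It holds for $p$, because the part of $\theta$ derived below $g$ can be replaced by any element of $\Theta_g$ without changing the rest of the derivation. The claim follows.

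Say that $b$ is *adapted* to $\pi$ if it has the form (4.2) with positive reciprocal messages on every wire. Let $D$ denote Kullback–Leibler divergence summed over the main nodes. If $b$ is adapted to $\pi$, then

$$\Phi(b')-D(\bar b'\|\pi)+D(b'\|b)=\sum_v\sum_xb'_v(x)\log\frac{\lambda_v(x)\pi_v(x)}{b_v(x)}$$

is the same for all consistent $b'$, since the two terms from each wire add to a constant. Suppose $b$ is also consistent, and compare $b'=p$ with $b'=b$. Since coarsening does not increase divergence, we obtain

$$0\le\Phi(p)-\Phi(b)=D(\bar p\|\pi)-D(\bar b\|\pi)-D(p\|b)\le D(\bar p\|\pi)-D(\bar p\|\bar b).\tag{4.3}$$

*Projections.* We use two results of Csiszár [15]. On a finite set, consider finitely many linear constraints that some positive distribution satisfies. First, the I-projection of a positive distribution onto them is its unique exponential tilt, by the constraint functions, that satisfies them. Second, projecting cyclically onto the single constraints converges to this projection.

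Apply these results to the product distribution $\bigotimes_vb_v$, with one constraint for each wire. Tilting multiplies the two ends of a wire by reciprocal functions of $z_e$. Hence each positive $\pi$ has exactly one consistent adapted list, which we call $B(\pi)$.

*Proof of (b).* In a positive equilibrium, (4.1) makes $b$ consistent and adapted to $\pi$, and the echoes give $\pi=\bar b$. The right side of (4.3) is then zero, so $b=p$.

For existence, take $\pi=\bar p$. Then (4.3) gives $B(\bar p)=p$. Use the reciprocal messages of this list on the wires. Let each echo carry $\bar p_v$ in one direction and a constant in the other, and give each coupler its eigenvectors. Since (4.1) holds and $\pi=\bar b$, no firing changes a message.

*Proof of (c).* To *set* a wire, fire the two edges into its coupler, make $t$ laps in each direction, and fire the two edges out. A *sweep* sets every wire once, in a fixed order. A *round* consists of $s$ sweeps, a reading of the outputs, and one lap of each echo. The direction of this last lap alternates between rounds, so that every edge is fired in both directions. We take the reading in round $q$.

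As $t\to\infty$, the result of setting a wire tends to (4.1), locally uniformly in the positive messages. So for fixed $q$ and $s$ we may use (4.1) exactly. The messages on each wire then remain reciprocal, as they were at the start. Setting a wire is the I-projection onto its constraint, and the evolution depends only on $b$ and $\pi$.

As $s\to\infty$, the sweeps of a round converge to $B(\pi)$. The divergence of this limit from the $s$th iterate is continuous in the starting point and decreases to zero. By Dini's theorem the convergence is locally uniform, so we may pass to the limit in $q$ successive rounds. The readings then satisfy $b^{q}=B(\pi^{q})$ and $\pi^{q+1}=\bar b^{q}$.

Now sum (4.3) over the rounds, as in Arimoto's argument [16]. The right sides telescope, and

$$\sum_q\big(\Phi(p)-\Phi(b^q)\big)\le D(\bar p\|\pi^1)<\infty.$$

The consistent lists form a compact set on which $p$ is the only maximizer of the continuous function $\Phi$. Hence $b^q\to p$. Q.E.D.

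The coupler works because Dempster's rule sees the trace of $M$, while the machine sees its Perron root. The trace leaves the answer unchanged. The Perron root supplies the square root in (4.1), which undoes the double counting.

General belief functions can be handled through the probabilities that underlie them. Take a new frame consisting of the tuples $(S_0,S_1,\dots,S_n)$ with nonempty intersection. Here $S_j$ is a focal element of $Bel_j$ for $j\ge1$, and $S_0$ is a nonempty union of blocks of a chosen $\wp_i$. Enter the masses as Bayesian evidence on $S_1,\dots,S_n$, and uniform evidence on $S_0$. The right output at $S_0$ is proportional to the combined plausibility of $S_0$, and this determines the combined belief function on $\wp_i$. Theorem 4.1 applies, though the new frame may need a much larger plan.

No tree can match Theorem 4.1. The argument is the rectangle method used for structured circuits by Bova, Capelli, Mengel and Slivovsky [17].

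**Theorem 4.2.** There is a constant $c>0$ with the following property. For infinitely many $n$, some frame whose terminals are $n$ dichotomies and one partition with three blocks has a plan with $O(n)$ gates, although every qualitative Markov tree containing the terminals, on any refinement, has a partition with at least $2^{cn}$ blocks. The same bound holds for every tree that holds fixed Bayesian evidence at its other nodes and is right at the terminals for all positive Bayesian evidence.

**Proof:** Take cubic bipartite graphs on $n$ vertices in which every set $X$ of at most $n/2$ vertices is left by at least $h|X|$ edges, for a constant $h>0$ [18]. Split the edges into three perfect matchings. An element of $\Theta$ chooses one matching and assigns a bit to each vertex, with equal bits at the ends of each edge of that matching. The terminals are the bits and the choice of matching. This frame is a disjoint union of three products, and it has a plan with $O(n)$ gates.

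In a tree of either kind, each $\theta$ extends to a choice of blocks at all nodes in such a way that two extensions agreeing at a node can be spliced, branch by branch, to give an element of $\Theta$. For the first kind this is the Markov property. For the second, the outputs are the margins of the weighted tuples that satisfy the edge relations. Their total weight has the same logarithmic derivatives as $\sum_{\theta}\prod_i\lambda_i(\theta_i)$, so the two polynomials are proportional. The tuples of positive weight therefore project exactly onto $\Theta$, and they can be spliced.

Choose a node $j$ none of whose branches holds more than $n/2$ of the bits. Some union of branches, possibly together with $j$, holds a set $X$ of between $n/4$ and $n/2$ bits. One of the matchings has at least $hn/12$ edges leaving $X$. Choose that matching, give these edges arbitrary bits, and set the other bits to zero. No two of the resulting elements can share a block at $j$, since splicing them would give unequal bits on an edge of the chosen matching. Hence $|\wp_j|\ge2^{hn/12}$. Q.E.D.

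## V. Conclusion

The hypothesis of [1] is, apart from idle edges, exactly what the scheme needs if it is to accept evidence everywhere. On any other network it is right only for a null set of Bayesian evidence. Yet once the evidence at auxiliary nodes is fixed, the same processors can be right at any chosen terminals, with partitions exponentially smaller than a tree would need.

Theorem 4.1 concerns what the scheme can express. It does not give a faster algorithm, since a plan can be evaluated directly in two passes [11]. We have proved convergence for one schedule, as an iterated limit, and we make no claim about synchronous firing. The null set in Theorem 3.1 is measured within Bayesian evidence. We have not shown that the exceptional evidence is also null among all belief functions.
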